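# Realizing smoothness by deep nets of arbitrary structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a deep ReLU net with a prescribed wiring approximates smooth functions. The hidden neurons are connected along an arbitrary directed acyclic graph $G$, and each of them may read the input and contribute to the output. Put $\Lambda(G)=\sum_v(1+\operatorname{indeg}v)\log(2P(v))$, where $P(v)$ counts the directed paths starting at $v$. For every $G$, every dimension $d$ and every $0<r\le1$, we prove that the worst-case $L_2$ error on the Hölder class of order $r$ is $\Lambda(G)^{-r/d}$, up to logarithmic factors. The same law holds for all $r>0$, in every $L_p$ with $p<\infty$, once $\Lambda(G)$ exceeds the number of parameters by a polylogarithmic factor. Thus depth helps to realize smoothness to the extent that it multiplies paths, and every wiring attains the rate that its capacity permits.

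## I. Introduction

The structure of a deep net is often settled before the learning task is known. It may be dictated by hardware, left over from pruning, or drawn at random. Approximation theory usually works in the opposite order: it starts from a class of functions and designs a net for it. This leaves a basic question open. *Given a structure, how well does it approximate?*

Guo, Shi and Lin [1] approached the question through capacity. They bounded the covering numbers of deep nets with an arbitrary fixed structure. They deduced that, at moderate depth, such nets approximate smooth functions essentially no better than shallow nets. Their estimate, like the VC-dimension estimate in [4], is one-sided. It does not tell which structures profit from a large depth, or whether the capacity of a given structure can be converted into accuracy.

Such a conversion is not automatic. A large VC-dimension only requires one favorably placed set of points to be shattered, as emphasized in [7], whereas approximation requires control on almost the whole cube. The known optimal constructions obtain this control from a carefully designed wiring. They locate the input in a grid, look up a stored number, and decode it along several parallel channels. A prescribed graph may have no room to locate the input before the look-up. It may also force the whole decoding through single neurons.

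Our first purpose is to show that these obstacles cost only logarithmic factors. We attach to each graph a number $\Lambda(G)$, computable in one backward pass, and prove that it determines the approximation rate. To our knowledge, matching rates were previously available only for particular families of structures.

Our second purpose is to decide when depth is useful for the smoothness feature. What matters is the number of paths downstream of a typical parameter. For example, trees of any depth have the same rate as shallow nets on Lipschitz functions. Replacing the weight matrices of a deep narrow net by triangular ones halves its approximation exponent.

Section II introduces the nets, reviews earlier results and gives a capacity estimate. Section III presents the main theorems and their consequences. Section IV concludes, and the proofs are in the appendices.

## II. Capacity of Deep Nets with Prescribed Structures

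### A. Deep nets on a graph

Let $\mathbb I^d=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$, and write $\log$ for $\log_2$. Let $G=(V,E)$ be a finite directed acyclic graph without multiple edges. We denote by $\mathcal H_G$ the set of functions

$$
h(x)=w\cdot x+b+\sum_{v\in V}a_vh_v(x),\qquad 
h_v(x)=\sigma\Big(w_v\cdot x+b_v+\sum_{u\to v}w_{uv}h_u(x)\Big), \tag{1}
$$

where all weights and thresholds are arbitrary real numbers.

The graph prescribes the connections between hidden neurons. The connections to the input and output play the role of the source and collation channels in [6]. After relay neurons with fixed weights are inserted, (1) is a layered net with fixed structure in the sense of [1].

Put $n=|V|+|E|$ and assume $n\ge2$. The number of free parameters lies between $n$ and $(2d+3)n$.

**Definition 1.** Let $P(v)$ be the number of directed paths starting at $v$, including the path of length zero, so that $P(v)=1+\sum_{v\to u}P(u)$. The *path capacity* of $G$ is

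$$
\Lambda=\Lambda(G)=\sum_{v\in V}(1+\operatorname{indeg}v)\log\big(2P(v)\big). \tag{2}
$$

Since $P(v)\le2^{|V|-1}$, we have $n\le\Lambda\le n^2$.

**Definition 2.** Let $r>0$ and $s=\lceil r\rceil-1$. The class $Lip^r$ consists of the functions on $\mathbb I^d$ whose partial derivatives of order at most $s$ are bounded by $1$, and whose partial derivatives of order $s$ are $(r-s)$-Hölder with constant $1$.

We study the quantity

$$
\operatorname{dist}(Lip^r,\mathcal H_G,L_p)=\sup_{f\in Lip^r}\inf_{h\in\mathcal H_G}\|f-h\|_{L_p(\mathbb I^d)}.
$$

Throughout, $c$ and $C$ denote positive constants depending only on $d,r,p$.

### B. A short review of known rates

The following rates are known, up to logarithmic factors.

- Shallow nets have rate $n^{-r/d}$ in $L_2$ for $r\le(d+3)/2$ [15], [17], [20].
- Fully connected nets of sufficiently large constant width have rate $n^{-2r/d}$ [22], [25], [26].
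- Fully connected nets of sufficiently large width $D$ and depth $L$ have rate $(DL)^{-2r/d}$ [14], [18], [21]. Their covering numbers are determined in [19].

The last two results rest on the bit extraction technique of [5]. Closest in spirit to our question is the work of Liang and Chen [12]. They find the rate for every prescribed order of calls to shared modules. There the net is a chain of modules of bounded size, and the modules are designed for the task.

For general structures, the available estimates are lower bounds on the error. For nets of depth $L$ and width $D_{\max}$, with Lipschitz activation and weights bounded by $\mathcal R$, Theorem 2 of [1] gives

$$
c\,[L^2n\log n\log(\mathcal RD_{\max})]^{-r/d}.
$$

For ReLU nets, [4] and [16] give $c(\bar Ln\log n)^{-r/d}$, where $\bar L$ is the average number of layers following a parameter. Neither bound has the right exponent for all graphs. If $G$ is a single path, the second is about $n^{-2r/d}$, while the rate turns out to be $n^{-r/d}$ for $r\le1$.

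### C. A capacity estimate

The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ of a class $\mathcal F$ is the largest $m$ for which there are pairs $(x_i,t_i)$, $i\le m$, such that $(\mathbf 1[f(x_i)>t_i])_{i\le m}$ takes all $2^m$ values as $f$ ranges over $\mathcal F$. The next proposition is proved in Appendix A.

**Proposition 1.** For every $G$ and every $r>0$,

$$
\operatorname{Pdim}(\mathcal H_G)\le C\Lambda\log^2n,\qquad 
\operatorname{dist}(Lip^r,\mathcal H_G,L_1)\ge c\operatorname{Pdim}(\mathcal H_G)^{-r/d}.
$$

The main work of this paper is to show that every graph attains the resulting bound.

## III. Power and Necessity of the Depth

### A. The approximation rate of every structure

Our first result makes no assumption on the graph.

**Theorem 1.** Let $d\ge1$, $0<r\le1$ and $1\le p\le2$. For every directed acyclic graph $G$,

$$
c\big(\Lambda\log^2n\big)^{-r/d}\le\operatorname{dist}(Lip^r,\mathcal H_G,L_p)\le C\Big(\frac{\Lambda}{\log^{21}n}\Big)^{-r/d}. \tag{3}
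$$

Some assumption is needed for large $r$. If $G$ has no edges, its nets have at most $n+1$ linear pieces on each line. They cannot approximate $x_1^2$ better than $cn^{-2}$, so the upper bound fails for $r>2d$. Our second result shows that a polylogarithmic excess of $\Lambda$ over $n$ removes all saturation.

**Theorem 2.** If $\Lambda\ge n\log^8n$, then (3) holds for every $d\ge1$, $r>0$ and $1\le p<\infty$.

The proofs occupy Appendices B–E. Table I evaluates (2) for several structures.

| Structure | Order of $n$ | $\Lambda$, up to logarithms |
|---|---|---|
| One hidden layer of width $D$ | $D$ | $D$ |
| Two hidden layers of widths $d_1,d_2$ | $d_1d_2$ | $d_1d_2$ |
| Tree with $U$ neurons, any depth | $U$ | $U$ |
| $L$ layers, triangular $D\times D$ matrices | $D^2L$ | $D^2L\min\{D,L\}$ |
| $L$ layers, full $D\times D$ matrices | $D^2L$ | $D^2L^2$ |
| $L$ layers, $q$ entries in each row and column | $qDL$ | $qDL^2$ |
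| $U$ neurons, all forward connections | $U^2$ | $U^3$ |

*Table I. Path capacities, for $D,L,q\ge2$. The approximation rate is $\Lambda^{-r/d}$.*

The theorems also cover ordinary fully connected nets with any profile of widths and no shortcut connections.

**Corollary 1.** Consider fully connected ReLU nets with $d_0=d$ and hidden widths $d_1,\dots,d_L\ge d+3$. For $0<r\le1$ and $1\le p\le2$, their worst-case error on $Lip^r$ is, up to logarithmic factors,

$$
\Big(\sum_{k=1}^Ld_{k-1}d_k\,(L-k+1)\Big)^{-r/d}.
$$

*Proof.* In each layer, reserve $d$ neurons to carry $x$ and one to accumulate the output. The class then contains $\mathcal H_{G'}$, where $G'$ is the complete layered graph with widths $d_k-d-1\ge2$. It is contained in $\mathcal H_{G''}$, where $G''$ has widths $d_k$. In both graphs, a neuron of layer $k$ satisfies $L-k+1\le\log(2P(v))\le C(L-k+1)\log n$. Apply Theorem 1. ∎

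### B. Remarks and discussions

Theorem 1 says when depth improves on shallow nets with the same number of parameters. The gain is $(\Lambda/n)^{r/d}$, and $\Lambda/n$ is the average of $\log(2P(v))$ over the parameters. A polynomial gain therefore occurs if and only if this average grows like a power of $n$.

Proposition 1 and Theorem 1 also show that the error is $\operatorname{Pdim}(\mathcal H_G)^{-r/d}$, up to logarithms, for every $G$. In the language of [1], no structure incurs an additional capacity cost in realizing smoothness. This has a statistical consequence.

**Corollary 2.** Consider regression from $M$ independent samples with bounded responses, an input density bounded on $\mathbb I^d$, and a regression function in $Lip^r$. Let $G$ be any graph with $\Lambda\asymp M^{d/(2r+d)}$, and suppose that $r\le1$ or $\Lambda\ge n\log^8n$. Then a truncated least squares estimator over $\mathcal H_G$ has expected squared $L_2$ error $O(M^{-2r/(2r+d)})$, up to logarithmic factors.

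*Proof.* By [9, Theorem 11.5], this error is at most a constant times $\operatorname{Pdim}(\mathcal H_G)M^{-1}\log M$, plus twice the squared approximation error. Apply Proposition 1 and (3). ∎

This is the minimax rate [24]. For $r\le1$, every wiring of the appropriate size is thus statistically near-optimal.

The upper bounds are proved in three steps.

1. Every graph contains small look-up tables, followed by decoders that carry one real number each. Together they account for $\Lambda$ up to logarithms (Appendix B).
2. A table may be a shallow net, which cannot localize. We therefore spread the data for each small cube over random half-spaces, and recover it by a majority vote (Appendix C).
3. A decoder carrying one real number can evaluate any Boolean circuit, with constant overhead per gate (Appendix D).

We also note the limits of the results. They concern ReLU nets without weight sharing, and the weights may be large and very precise. The uniform norm is not covered. The logarithmic exponents are not optimized, and they are sharper in the special cases of Section II-B. Finally, some access to the input is indispensable: without it, a first layer narrower than $d$ prevents convergence altogether.

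## IV. Conclusion

We have determined, up to logarithmic factors, the rate at which ReLU nets on an arbitrary graph approximate Hölder functions. The rate depends on the graph only through the weighted path count $\Lambda$. For the smoothness feature, capacity is therefore the only limitation of a structure, and depth contributes through the number of paths it creates.

## Appendix A: Proof of Proposition 1

We use the following form of the heavy path decomposition [23].

**Lemma 1.** Consider an acyclic graph with at most $n$ vertices and all out-degrees at most one. Define the *rank* of $v$ as $\lfloor\log s(v)\rfloor$, where $s(v)$ counts the vertices from which $v$ is reachable, including $v$. There are at most $H=1+\lfloor\log n\rfloor$ ranks. The vertices of equal rank form disjoint paths, called *strands*, and the rank increases strictly along every other edge.

*Proof.* The function $s$ increases along edges. If $v$ has rank $j$, two in-neighbors of rank $j$ would give $s(v)>2^{j+1}$, which is impossible. ∎

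*Proof of Proposition 1.* We refine the partition argument of [4], [5] by grouping vertices according to path counts. A similar grouping is used for straight-line programs in [8]. Recall that $q$ polynomials of degree at most $\Delta$ in $k\le q$ variables have at most $2(2eq\Delta/k)^k$ patterns of positivity [5, Lemma 1].

Call $\{v:2^j\le P(v)<2^{j+1}\}$ *level $j$*. The function $P$ decreases along edges, and each vertex has at most one out-neighbor in its own level. Hence Lemma 1 applies within each level. Let $n_j$ be the number of incoming weights and thresholds of the vertices with $P(v)\ge2^j$. Then $\sum_jn_j\le(d+1)\Lambda$.

Fix $m$ pairs $(x_i,t_i)$. Process the levels in decreasing order, and the ranks within each level in increasing order. We maintain a partition of the parameter space such that, on each cell, every processed $h_v(x_i)$ is a fixed polynomial of degree at most $n$.

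Let $v_1\to\dots\to v_k$ be a strand of the current rank in level $j$. All its other in-neighbors have been processed. On a given cell, the argument of $\sigma$ at $v_l$ is therefore one of $l$ polynomials. The choice is determined by the last inactive neuron among $v_1,\dots,v_{l-1}$, if there is one.

Over all samples and all strands of this rank, we obtain at most $mn^2$ polynomials in $n_j$ variables. Their signs determine all the new activations. Refining by these signs multiplies the number of cells by at most $(Cmn^3)^{n_j}$.

A final refinement, in at most $Cn$ variables, fixes the signs of $h(x_i)-t_i$. If all patterns occur, then

$$
2^m\le(Cmn^3)^{C\Lambda\log n}.
$$

Since $\Lambda\le n^2$, this gives $m\le C\Lambda\log^2n$.

The second assertion follows the argument of [16]. Place smooth bumps of height $c_1N^{-r}$ and arbitrary signs on a grid of $N^d$ cubes. By the Gilbert–Varshamov bound, this yields $2^{N^d/16}$ members of $Lip^r$ at mutual $L_1$ distance at least $c_2N^{-r}$.

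Suppose that $\mathcal H_G$ approximates each of them within $c_2N^{-r}/4$. Truncate the approximants at $\pm c_1N^{-r}$, which increases neither the errors nor the pseudo-dimension. By Haussler's theorem [11], a $[0,1]$-valued class of pseudo-dimension $D$ has $L_1$ packing number at most $e(D+1)(2e/\epsilon)^D$ at scale $\epsilon$. After rescaling, we obtain $N^d\le C\operatorname{Pdim}(\mathcal H_G)$. Taking the least $N$ that violates this inequality proves the assertion. ∎

## Appendix B: Subnetworks Contained in Every Graph

From now on $n$ is sufficiently large in terms of $d,r,p$. For bounded $n$, the upper bound in (3) holds with $h=0$.

Unused edges receive weight zero. Any neuron can be made *linear* on $\mathbb I^d$ by adding a large constant to its threshold and subtracting the effect downstream.

Given $a\ge0$ functions $\sigma(w_i\cdot x+b_i)$, called the *first layer*, let $\mathcal A$ be the span of these functions and the affine functions. We use three notions.

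- A *two-layer net of type $(a,K)$* is a function $c_0+\sum_{i\le K}c_i\sigma(F_i)$ with $F_i\in\mathcal A$.
- A *residual step* replaces a function $y(x)$, called the *register*, by $A(x,y)+c'\sigma(A'(x,y))$. Here $A,A'$ are affine and $c'$ is real.
- A *memory net of type $(a,g,k,m,\ell)$* is a constant plus a sum of $g$ *groups* sharing one first layer. Each group applies $\ell$ residual steps to an initial register

$$
y=\sum_{i\le k}c_i\,\sigma\big(\max_{j\le m}F_{ij}\big)\quad\text{or}\quad 
y=\sum_{i\le k}c_i\,\sigma\big(\min_{j\le m}F_{ij}\big),\qquad F_{ij}\in\mathcal A. \tag{4}
$$

All coefficients, including those of the first layer, may be chosen freely.

**Lemma 2.** Suppose that some vertices are designated as *sources*, and some other vertices as *marked*. If each marked vertex has at least $\Delta$ source in-neighbors, put $a=\lfloor\Delta/(3\ln n)\rfloor$. Then, for any first layer of size $a$, every marked vertex can receive its own arbitrary element of $\mathcal A$.

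*Proof.* The case $a=0$ is clear. Otherwise color the sources independently with $a$ colors. A marked vertex misses a given color with probability at most $e^{-\Delta/a}\le n^{-3}$. Hence there is a coloring in which every marked vertex sees every color. Let each source of color $i$ compute $\sigma(w_i\cdot x+b_i)$. ∎

**Lemma 3.** The class $\mathcal H_G$ contains all two-layer nets of some type $(a,K)$ with $(1+a)K\ge cn/\log^2n$.

*Proof.* Make each vertex a source with probability $1/2$, and let $\Delta_v$ count the source in-neighbors of $v$. For some outcome, the sum of $1+\Delta_v$ over the remaining vertices is at least $n/4$. Mark the vertices in the dyadic range of $1+\Delta_v$ that contributes most, and apply Lemma 2. ∎

A *diamond* consists of two distinct, internally disjoint directed paths with the same endpoints. A *link* is a path, followed by a diamond, followed by a path. The two outer paths may have length zero. A *chain* is a concatenation of links, and its first vertex is its *head*.

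A link can perform any residual step. Indeed, one side of its diamond has an interior vertex, which computes $\sigma(A'(x,y))$, and all other vertices act linearly.

Give each vertex the weight $\mu(v)=1+\operatorname{indeg}v$.

**Lemma 4.** Let $\Lambda\ge n\log^8n$. There exist disjoint chains of $\ell\ge c\log^5n$ links each, and a vertex set $\Gamma$ disjoint from them, such that:

1. $\Gamma$ contains all in-neighbors of its vertices;
2. each vertex of $\Gamma$ has a path through $\Gamma$ to a head;
3. $\ell\,\mu(\Gamma)\ge c\Lambda/\log^3n$.

*Proof.* Let $U_t=\{v:P(v)\ge2^t\}$. Since $\Lambda\le2\sum_{t=0}^{n-1}\mu(U_t)$, some $t$ satisfies

$$
(t+1)\mu(U_t)\ge c\Lambda/\log n.
$$

In particular, $t\ge c\log^7n$. Put $T=\lfloor t/(2\log n)\rfloor-1$ and $\ell=\lfloor T/(2\lceil\log n\rceil)\rfloor$. Then $\ell\ge ct/\log^2n$.

*Finding links.* Let *band $j$* be the set $\{v:n^{2j}\le P(v)<n^{2j+2}\}$. Call a vertex in it *high* if $P(v)\ge n^{2j+1}$.

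If $P(v)\ge2$, some out-neighbor $u$ has $P(u)\ge P(v)/n$, because out-degrees are at most $n/2$. Following such neighbors from any vertex above band $j$, we enter band $j$ at a high vertex.

Let $v$ be high in band $j\ge1$. Suppose that all paths from $v$ inside this band had distinct endpoints. Classify the paths from $v$ by their endpoint if they stay in the band, and by their exit edge otherwise. This gives

$$
P(v)\le|V|+|E|n^{2j}<n^{2j+1},
$$

a contradiction. Hence $v$ starts a link that lies in band $j$, except for its last vertex, which is high in band $j-1$. Fix one such link for each high vertex.

*Making the links disjoint.* Place a token of weight $\mu(v)$ on each $v\in U_t$, and move it along a path to a high vertex of band $T$. Tokens at the same vertex form a pile.

For $j=T,\dots,1$, inspect the piles in decreasing order of weight. A pile *wins* if its link is disjoint from the links of the earlier winners in this band. Otherwise it *loses*, and joins an earlier winner whose link meets its own. All piles then move to the ends of the winning links. The moves of the losers also follow directed paths, through the points where the links meet.

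Each loss at least doubles the weight of a token's pile, so a token loses at most $\log n$ times. Choose $2\lceil\log n\rceil$ disjoint windows of $\ell$ consecutive bands. In some window, tokens of total weight at least $\mu(U_t)/2$ never lose. Their piles trace disjoint chains of $\ell$ links.

Let $\Gamma$ consist of the vertices above this window that can reach a head through vertices above the window. Properties 1 and 2 are immediate. Property 3 holds because $\Gamma$ contains the starting vertices of the tokens just selected. ∎

**Lemma 5.** If $\Lambda\ge n\log^8n$, then $\mathcal H_G$ contains all memory nets of some type $(a,g,k,m,\ell)$ with

$$
\ell\ge c\log^5n,\qquad(1+a)\,gkm\ell\ge c\Lambda/\log^9n.
$$

*Proof.* Apply Lemma 4 and fix a topological order of $G$. For each vertex of $\Gamma$, select the edge to its *last* out-neighbor among $\Gamma$ and the heads. These edges give each $v\in\Gamma$ a *route* to a head. Decompose $\Gamma$, with the selected edges, into strands by Lemma 1. Each route meets at most $H$ strands.

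A vertex $v\in\Gamma$ has at most one in-neighbor on any strand. To see this, suppose that $u$ precedes $u'$ on a strand and both point to $v$. The selected successor of $u$ comes no later than $u'$, and hence before $v$. This contradicts its choice.

Declare each strand to consist of sources, independently with probability $1/(2H)$. Say that $v$ *survives* if its route, including $v$, contains no source. This has probability at least $1/2$. All but at most $H$ in-neighbors of $v$ lie on strands that its route does not meet. Therefore, if $\Delta_v$ counts the source in-neighbors,

$$
\mathbb E\big[\mathbf 1[v\text{ survives}](1+\Delta_v)\big]
\ge\frac12\Big(1+\frac{(\operatorname{indeg}v-H)_+}{2H}\Big)\ge\frac{\mu(v)}{4H}.
$$

Fix an outcome for which the sum over $\Gamma$ is at least its expectation.

We now make four selections, each losing a factor of at most $C\log n$. Keep the survivors of one rank. Among them, keep one dyadic range of $1+\Delta_v$. Next keep the strands on which the number of retained vertices lies in one dyadic range. Finally keep the heads for which the number of retained strands routed to them lies in one dyadic range.

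After discarding the excess, we have $g$ heads, each receiving $k$ strands with $m$ marked vertices each. Every marked vertex has at least $\Delta$ source in-neighbors, and

$$
(1+\Delta)\,gkm\ge c\,\mu(\Gamma)/\log^5n.
$$

Lemmas 2 and 4 give the stated inequality.

It remains to realize (4), which we do by the max-min strings of [10]. On a retained strand, let the unmarked vertices copy their predecessors. With $y_0=0$, let the first $m-1$ marked vertices compute

$$
y_j=\sigma\big(y_{j-1}\pm(F_j-F_{j+1})\big).
$$

Then $y_{m-1}=\max_{j\le m}\pm(F_j-F_m)$. The last marked vertex computes $\sigma(F_m\pm y_{m-1})$, which is $\sigma(\max_jF_j)$ or $\sigma(\min_jF_j)$ according to the sign.

The retained strands have equal rank, so the route of one never enters another. These routes contain no sources. Making their remaining vertices linear delivers (4) to each head, and the chains perform the residual steps. ∎

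## Appendix C: Approximation and Storage by Half-Spaces

The next lemma provides one family of half-spaces that serves all parallel slabs of a given thickness. For the full cube, the rate is due to Petrushev [20]. The proof combines Radon inversion, as in [17], with the sampling method of [3].

**Lemma 6.** Let $N\ge2$ be an integer. Suppose that $2\le q\le d$ and $1/N\le\theta\le1$, or that $q=\theta=1$. There is a random space $\mathcal V$, spanned by the indicators of at most $C\theta N^q\log^2N$ half-spaces of $\mathbb R^q$, with the following property. For every slab $\Omega=[0,1]^{q-1}\times I\subset[0,1]^q$ with $|I|=\theta$, and every $1$-Lipschitz function $f$ on $\Omega$,

$$
\mathbb E\inf_{\varphi\in\mathcal V}\|f-\varphi\|_{L_2(\Omega)}^2\le C\theta N^{-2}.
$$

*Proof.* For $q=1$, use piecewise constants. Let $q\ge2$ and proceed by induction.

First let $\psi\in L_2(\mathbb R^q)$ be real, with Fourier transform supported in $|\xi|\le M$, where $M\ge1$. Fourier inversion in polar coordinates gives

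$$
\psi(x)=\int_{S^{q-1}}\psi_\omega(\omega\cdot x)\,d\omega,\qquad
\widehat{\psi_\omega}(t)=c_q|t|^{q-1}\widehat\psi(t\omega).
$$

The Fourier transform of $M\mathbf 1_{[-1/(2M),1/(2M)]}$ is at least $1/2$ on $[-M,M]$. Dividing by it and using Plancherel's identity, we obtain real functions $\Psi_\omega$ such that, on $[0,1]^q$,

$$
\psi(x)=M\int_{S^{q-1}}\int_{-R}^R\Psi_\omega(s)\mathbf 1_{\Pi(\omega,s)}(x)\,ds\,d\omega,\qquad
\int\|\Psi_\omega\|_2^2\,d\omega\le CM^{q-1}\|\psi\|_2^2.
$$

Here $R=\sqrt q+1$, and $\Pi(\omega,s)=\{x:|\omega\cdot x-s|\le1/(2M)\}$ is a difference of two half-spaces.

Write $\omega=(\omega',\omega_q)$. The volume of $\Pi(\omega,s)\cap\Omega$ is at most $C/M$, and also at most $C\theta/(M|\omega'|)$. Hence

$$
|\Pi(\omega,s)\cap\Omega|\le\frac{C\theta}{M(\theta+|\omega'|)}.
$$

Draw $s$ uniformly from $[-R,R]$. Draw $\omega$ with density $\pi(\omega)$ proportional to $(\theta+|\omega'|)^{-1}$, whose normalizing integral is at most $C\log N$. The random function

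$$
X=2RM\,\Psi_\omega(s)\,\mathbf 1_{\Pi(\omega,s)}/\pi(\omega)
$$

has mean $\psi$ on $\Omega$, and

$$
\mathbb E\|X\|_{L_2(\Omega)}^2\le C\theta M^q\log N\,\|\psi\|_2^2.
$$

Average $\lceil\theta N^q\log N\rceil$ independent copies. For $M\le N$, the mean squared error is at most

$$
C(M/N)^q\|\psi\|_2^2\le C(M/N)^2\|\psi\|_2^2.
$$

The distribution of the half-spaces depends neither on $\psi$ nor on the position of $I$.

Take independent samples for $M=1,2,4,\dots\le N$, and apply this estimate to the dyadic frequency components of a function $F\in H^1(\mathbb R^q)$. The sampling errors are independent and centered. The remaining high frequencies have norm at most $C\|F\|_{H^1}/N$. Thus $F$ is approximated on $\Omega$ with mean squared error at most $CN^{-2}\|F\|_{H^1}^2$.

Finally, fix $t_0\in I$ and write $f(x',t)=f(x',t_0)+f_1(x',t)$. The first term is handled by the induction hypothesis with thickness $1$, since $N^{q-1}\le\theta N^q$. The second term is $2$-Lipschitz and bounded by $\theta$. Compose it with the projection onto $\Omega$, and multiply by $(1-\operatorname{dist}(\cdot,\Omega)/\theta)_+$. This gives an extension $F$ with $\|F\|_{H^1}^2\le C\theta$, which completes the proof. ∎

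We next turn this mean-square estimate into exact storage. Circuits consist of NAND gates with two inputs, and all digits are binary.

Let $Q\le n$ be a positive integer. A *pattern at scale $Q$* is a map $D:S\to\{0,1\}^b$, with $S\subset\mathbb I^d$, that is constant on the intersection of $S$ with each axis-parallel cube of side $1/(2Q)$.

**Lemma 7.** Fix $C_1$, on which the constants may depend. Let $b\le C_1\log n$ and $\varepsilon=n^{-C_1}$. There exist an integer $w\le C\log^3n$, a random family of at most $CQ^d\log^3n$ half-spaces, and a random circuit of size at most $C\log^3n$, with the following property.

To every pattern $D$ at scale $Q$ one can assign a random integer combination $Z$ of the indicators of these half-spaces. For each $x\in\mathbb I^d$, with probability at least $1-\varepsilon$:

1. $0\le Z(x)<2^w$;
2. if $x\in S$, the circuit computes $D(x)$ from $Z(x)$ and the first $C\log n$ digits of the coordinates of $x$.

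*Proof.* Divide $[0,2]^d$ into cells of side $h=1/(2Q)$, indexed by distinct binary strings $\iota$ recording their positions. The *core* of a cell consists of its points at distance at least $h/(100d)$ from its boundary. Choose $CQ$-Lipschitz functions $0\le\phi_\iota\le1$, each supported in its cell and equal to $1$ on the core.

Apply Lemma 6, rescaled, with $q=d$, $\theta=1$ and $N$ a large multiple of $Q$. Average over all sums $\sum\pm\phi_\iota$. This yields a fixed space, spanned by $M\le CQ^d\log^2n$ indicators, whose orthogonal projection $T$ satisfies

$$
\int_{[0,2]^d}v\le0.01,\qquad v=\sum_\iota(\phi_\iota-T\phi_\iota)^2.
$$

We describe one trial. Draw a uniform shift $\tau\in[0,1]^d$ and a uniform binary string $\xi$. For one component of the pattern, let $D_\iota$ be its value on the points $x\in S$ with $x+\tau$ in cell $\iota$. Set $D_\iota=0$ if there are no such points. Put

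$$
F=\sum_\iota(-1)^{D_\iota+\langle\xi,\iota\rangle}\phi_\iota.
$$

Given $\tau$, the product of any two distinct signs has mean zero. Therefore, for every fixed $x$,

$$
\mathbb E|(F-TF)(x+\tau)|^2=\mathbb E\,v(x+\tau)\le0.01. \tag{5}
$$

Round the coefficients of $2M\,TF(\cdot+\tau)$ to integers. The resulting function $z$ satisfies $|z(x)/(2M)-TF(x+\tau)|\le1/4$.

The point $x+\tau$ misses the cores with probability at most $0.02$. By (5), the projection error there exceeds $1/2$ with probability at most $0.04$. Outside these events, $z(x)$ has the sign $(-1)^{D_\iota+\langle\xi,\iota\rangle}$ of the cell containing $x+\tau$. A circuit that contains $\xi$ and a rounded copy of $\tau$ can then find $\iota$ from the digits of $x$, and recover $D_\iota$.

Perform $J=\lceil C\log n\rceil$ independent trials, using the same trials for all components and all patterns. By Hoeffding's inequality, majority votes recover all $b$ components except with probability $\varepsilon/2$.

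By (5) and a union bound, the $bJ$ integers $z(x)$ all have absolute value below $2^{w_0-1}$ except with probability $\varepsilon/2$, for some $w_0\le C\log n$. Add $2^{w_0-1}$ to each, and use them as the digits of $Z$ in base $2^{w_0}$. Constants are available from a half-space containing $\mathbb I^d$.

We have used $MJ+1$ half-spaces and $w=bJw_0$ digits. The additions, parities and majority votes take $O(\log^3n)$ gates. ∎

## Appendix D: Computing with a Single Register

Residual blocks with one neuron were studied in [13]. We need a quantitative statement for a scalar state. Part (b) below imitates the evaluation of circuits by a priority queue, known as time-forward processing [2].

Write $\operatorname{bit}_{ij}(x)$ for the $j$-th digit of $x_i$.

**Lemma 8.** Let the register $y(x)$ be bounded on $\mathbb I^d$.

(a) Given affine functions $A_0$ and $A_{ij}$, for $i\le d$ and $j\le\nu$, one can use $O(d\nu)$ residual steps to produce

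$$
y+A_0(x)+\sum_{i,j}\operatorname{bit}_{ij}(x)A_{ij}(x)
$$

outside a set of arbitrarily small measure.

(b) Consider a circuit with $S$ inputs and $S'$ gates, viewed as a map between nonnegative integers. There are $O(S+S')$ residual steps that apply this map to $y(x)$ wherever $y(x)\in\{0,\dots,2^S-1\}$.

*Proof.* We first show that four steps perform the *conditional addition*

$$
y\mapsto y+\mathbf 1[y>A'(x)]\,A(x) \tag{6}
$$

wherever $|y-A'(x)|\ge\eta$, for any affine $A,A'$ and any $\eta>0$. Put $u=y-A'(x)$. For a large constant $B$, compute

$$
\begin{aligned}
u_1&=u+\tfrac B\eta\sigma(u),&u_2&=u_1-\tfrac B{B+\eta}\sigma(u_1-B-\eta),\\
u_3&=u_2-2\sigma\big(u_2-\tfrac B4+\tfrac{A(x)}2\big),&u_4&=u_3+2\sigma\big(-u_3-\tfrac B4\big).
\end{aligned}
$$

If $u\le0$, all four values equal $u$. If $u\ge\eta$, then $u_2=u+B$, $u_3=-u-A(x)-B/2$ and $u_4=u+A(x)$. Adding $A'(x)$ in the last step gives (6). The opposite test is obtained by adding $A$ and then conditionally adding $-A$.

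(a) Treat one coordinate at a time, and discard the points at which it lies within $\eta$ of $2^{-\nu}\mathbb Z$. Let $t$ be the number formed by the digits of $x_i$ found so far. We keep the register equal to $B't$ plus a remainder that is bounded independently of $B'$.

For large $B'$, comparing the register with $B'(x_i-2^{-j})$ determines the next digit with a positive margin. If this digit is $1$, add $B'2^{-j}+A_{ij}(x)$.

After $\nu$ digits, erase $B't$ as follows. For $j=1,\dots,\nu$, subtract $B'2^{-j}$ if the register exceeds $B'(2^{-j}-2^{-\nu-1})$.

(b) Number the gates in topological order. Give gate $i$ a *slot* of weight $4^{-i}$, which will hold the sum of its two inputs. Give the output digits weights proportional to their place values, with total less than $4^{-S'-1}$. The slots after slot $i$, together with the output, then contribute at most $\frac23 4^{-i}$ to the register. For $i=0$, this bounds their total by $\frac23$.

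Read the input digits from the highest to the lowest. Each is determined by a threshold test with a positive margin. If it is $1$, one conditional addition removes it and adds the weights of all the slots and output digits that it feeds.

Now process the gates in order. At gate $i$, the register is $s4^{-i}$ plus a remainder in $[0,\frac234^{-i}]$, where $s\in\{0,1,2\}$. Let $W_i$ be the total weight fed by this gate. First add $W_i$. Next, if $s=2$, subtract $4^{-i}+W_i$. Finally, if the slot still holds a unit, subtract $4^{-i}$.

These operations clear the slot and forward the value of the NAND gate. After the last gate only the output remains, and we rescale it. ∎

## Appendix E: Proofs of Theorems 1 and 2

The lower bounds follow from Proposition 1. For the upper bounds, put $\lambda=\log^4n$.

We use two elementary facts. Two first-layer neurons produce a function with values in $[0,1]$ that equals the indicator of a given half-space outside a set of arbitrarily small measure. Also, for $F,\varphi\in\mathcal A$,

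$$
\frac{\sigma(F+\eta\varphi)-\sigma(F)}\eta=\varphi\,\mathbf 1[F>0]\qquad\text{whenever }|F|>\eta|\varphi|, \tag{7}
$$

and the left side is always bounded by $|\varphi|$.

*Proof of Theorem 2.* Take the type $(a,g,k,m,\ell)$ from Lemma 5. Let $\alpha,\beta,\gamma,\delta$ be the largest integers with

$$
2^{d\alpha}\le\max\{1,a/\lambda\},\quad2^{d\beta}\le\max\{1,km/\lambda\},\quad2^{d\gamma}\le g,\quad2^{d\delta}\le\ell/\lambda.
$$

Then $\delta\ge1$. With $\nu=\alpha+\beta+\gamma+\delta$ and $N=2^\nu$, we have

$$
c\Lambda/\log^{21}n\le N^d\le n^5.
$$

Let $f\in Lip^r$. To each dyadic cube of side $1/N$, attach a *word* of $O(\log n)$ bits. It lists the Taylor coefficients of $f+2$ at the corner of the cube, rounded to accuracy $N^{-r}$. From this word and $O(\log n)$ digits of $x$, a circuit of size $O(\log^2n)$ computes $f(x)+2$ within $CN^{-r}$.

Fix $\varepsilon=n^{-C_1}$ with $C_1$ large. We will designate $d\gamma$ of the digits of $x$ as its *group label*, and $d\delta$ others as its *position*.

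**Claim.** The initial registers (4) can be chosen so that, outside a set of measure $Cn\varepsilon$, the group named by the label of $x$ starts with

$$
y(x)=Z(x)+\sum_{i\le d,\,j\le\nu}\operatorname{bit}_{ij}(x)A_{ij}(x). \tag{8}
$$

Here the $A_{ij}$ are affine, and $Z(x)$ is a nonnegative integer with at most $C2^{d\delta}\log^3n$ digits. Its lowest digits form $2^{d\delta}$ blocks of equal length. The block at the position of $x$ is either the word of $x$, or a code from which the circuit of Lemma 7 recovers that word.

Assume the claim for now. Each group performs the following operations.

1. By Lemma 8(a), remove the sum in (8), and append $O(\log n)$ digits of $x$ above the digits of $Z(x)$.
2. By Lemma 8(b), select the block, recover the word and evaluate the Taylor polynomial.
3. By Lemma 8(a), subtract a large multiple of the number of label digits of $x$ that disagree with this group.
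4. Truncate the register to $[0,4]$, using two steps.

Operation 3 works for any bounded register. Hence the groups with the wrong label output zero, whatever the first two operations produced for them. The number of residual steps is at most $C2^{d\delta}\log^3n\le\ell$.

Sum the groups and subtract $2$. The result is within $CN^{-r}$ of $f$ outside a set of measure $Cn\varepsilon$, and it is bounded by $4n+2$ everywhere. For large $C_1$, its $L_p$ error is at most $CN^{-r}$, as required.

It remains to prove the claim. We absorb the exceptional sets of arbitrarily small measure into $Cn\varepsilon$.

*Case 1: $d\alpha>\nu$.* In each coordinate, split the digits $\alpha+1,\dots,\nu$ into parts of lengths $\gamma,\beta,\delta$. These give the group label, an index selecting one of the $km$ functions in (4), and the position.

Fix all three. On the resulting set, points in different cubes of side $1/N$ are more than $2^{-\alpha}-2^{-\nu}\ge2^{-\alpha-1}$ apart in some coordinate. Their words thus form a pattern at scale $2^\alpha$.

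Encode all these patterns by Lemma 7, with a common family of half-spaces. For each label and index, concatenate the codes of the $2^{d\delta}$ positions into one integer combination $Z$. At a given $x$, only the codes of its own label and index need to satisfy the conclusions of that lemma. By Fubini's theorem, some outcome fails on a set of measure at most $n\varepsilon$.

Let the first layer provide these half-spaces, together with the $dN$ coordinate half-spaces of the grid. This takes at most $C2^{d\alpha}\log^3n\le a$ neurons. For each label and index, take

$$
F=Z-B\sum_{i=1}^d\mathbf 1[\text{the digits of }x_i\text{ disagree with this label or index}],
$$

with $B$ large. Set the unused functions to zero. The maximum form of (4), with all $c_i=1$, gives (8) with $A_{ij}=0$.

*Case 2: $d\alpha\le\nu$.* Call $t=\lfloor2^{d\alpha}x_1\rfloor$ the *slab* of $x$. Rearrange each slab into a unit cube by

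$$
x_j'=2^\alpha x_j-\lfloor2^\alpha x_j\rfloor\quad(j\ge2),\qquad
x_1'=\frac{2^{d\alpha}x_1-t}{2^{(d-1)\alpha}}+\sum_{j=2}^d\frac{\lfloor2^\alpha x_j\rfloor}{2^{(j-1)\alpha}}.
$$

This map only moves digits. Since $\nu-\alpha\ge(d-1)\alpha$, the slab and the first $\nu-\alpha$ digits of the coordinates of $x'$ are a rearrangement of the first $\nu$ digits of the coordinates of $x$.

If $\alpha\ge1$, at most $2d2^{d\alpha}\le a$ first-layer neurons make $x'$ and every function of $t$ available in $\mathcal A$. If $\alpha=0$, none are needed.

In each coordinate of $x'$, let the first $\gamma$ digits give the label, the next $\beta$ digits a *cell*, and the next $\delta$ digits the position. Each group is then responsible for a cube of $2^{d\beta}$ cells in the variable $x'$. There are three possibilities.

*(i) $\beta=0$.* For each slab, concatenate the words of all positions in the group's cell. This is a nonnegative function of $t$, so one term of (4) produces it.

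*(ii) $\beta\ge1$ and $m<4d$.* Rescale the group's cube to $\mathbb I^d$. For each slab and position, the words form a pattern at scale $2^\beta$. Encode and concatenate them as in Case 1. The result has the form

$$
Z=\sum_{\mathsf H}\varphi_{\mathsf H}(t)\,\mathbf 1_{\mathsf H}(x'),
$$

with at most $C2^{d\beta}\log^3n\le k/2$ half-spaces $\mathsf H$, common to all slabs. Taking all the $F_{ij}$ within a term of (4) equal, we can use two terms for each product, by (7). Again, some outcome fails on a set of measure at most $n\varepsilon$.

*(iii) $\beta\ge1$ and $m\ge4d$.* Put $z=2^{\gamma+\beta}x'$, so that the cells are unit cubes with integer lower corners $e$. Let $Z_e(t)<2^S$ concatenate the words in cell $e$ and slab $t$, where $S\le C2^{d\delta}\log n$. Choose an integer $\rho\le C\log n$ with $\rho\ge d\alpha$ and $2^{-\rho}\le\varepsilon$. Define

$$
F_e=2^{S+\rho}\Big(B_0+\sum_i(e_i^2+e_i-2e_iz_i)\Big)+Z_e(t),
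$$

where $B_0\le n^C$ is a sufficiently large integer.

Up to a term independent of $e$, the sum equals $\sum_i(e_i+\frac12-z_i)^2$. If $z$ is at distance at least $\varepsilon$ from the cell boundaries, this is smallest at $e=\lfloor z\rfloor$, with a gap of at least $2\varepsilon$. Hence $F_e$ is also smallest at this cell.

Split the group's cube into at most $k$ dyadic cubes of at most $m/2$ cells each. This is possible because $2^{d\beta}\le km/\lambda$. Assign one term of the minimum form of (4) to each cube. In it, include the functions $F_e$ of its cells and $2d$ steep affine functions of $z$, which vanish on the faces of the cube and are positive inside. This uses at most $m$ functions.

The term vanishes outside its cube. Inside, it equals $F_{\lfloor z\rfloor}$ away from the $\varepsilon$-neighborhood of the cell boundaries. Over all groups, the excluded points have measure at most $2d\varepsilon$.

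Finally, $z=2^{\alpha+\beta+\gamma}x+\zeta$, where $\zeta\in2^{-d\alpha}\mathbb Z^d$ and $|\zeta|\le n^C$. For $e=\lfloor z\rfloor$ we therefore have

$$
F_e=Z_e(t)+2^SJ(x)-2^{S+\rho+\alpha+\beta+\gamma+1}\,e\cdot x,
$$

where $J(x)$ is a nonnegative integer with $O(\log n)$ digits. The coordinates of $e$ are linear combinations of the first $\nu$ digits of the coordinates of $x$. This is the form (8), so the claim and the theorem are proved. ∎

*Proof of Theorem 1.* By Theorem 2, we may assume $\Lambda<n\log^8n$. It suffices to treat $p=2$.

Take the type $(a,K)$ from Lemma 3. Let $a'$ and $K'$ be the largest powers of two not exceeding $\max\{1,a/\lambda\}$ and $\max\{1,K/\lambda\}$, respectively. Let $N$ be the largest power of two with $N^d\le a'K'$. Then

$$
N^d\ge cn/\log^{10}n\ge c\Lambda/\log^{18}n.
$$

Every $f\in Lip^r$ is within $N^{-r}$ of the $N^{1-r}$-Lipschitz function $\inf_y\{f(y)+N^{1-r}|x-y|\}$. It is therefore enough to approximate a $1$-Lipschitz function $f$ within $C/N$ in $L_2$. By bounded convergence, we may treat first-layer indicators and the products (7) as exact.

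*Case 1: $a'\ge N$.* Choose $q$ and $\theta$, admissible in Lemma 6, with $\theta N^q=\min\{a',N^d\}$. Partition $\mathbb I^d$ into boxes whose sides have length $1$ in the first $q-1$ coordinates, $\theta$ in the next, and $1/N$ in the rest. There are $N^{d-q}/\theta\le K$ boxes.

On each box, freeze the last $d-q$ variables of $f$, at a cost of $C/N$. Apply Lemma 6 and sum the expected squared errors. Some outcome gives a single space $\mathcal V$, and an element $\varphi\in\mathcal V$ for each box, with total error at most $C/N$.

The first layer can supply $\mathcal V$ and the $dN$ coordinate half-spaces of the grid, since $Ca'\log^2n\le a$. For each box, use one neuron

$$
\sigma\Big(\varphi+B-B'\sum_i\mathbf 1[x_i\text{ lies outside the corresponding side of the box}]\Big),
$$

where $B$, and then $B'$, are large. Summing over the boxes and subtracting $B$ gives the approximant.

*Case 2: $a'<N$.* Now $1<N^d/a'\le K'\le K/\lambda$. Cut $\mathbb I^d$ into $a'$ slabs along the last coordinate. The first layer can supply every function of the slab index.

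For $d\ge2$, apply Lemma 6 with $q=d$ and $\theta=1/a'$, and sum over the slabs. We obtain an approximant $\sum_{\mathsf H}\varphi_{\mathsf H}\mathbf 1_{\mathsf H}$ with error $C/N$, where each $\varphi_{\mathsf H}$ depends only on the slab. It has at most $CK'\log^2n\le K/2$ terms, and (7) realizes each with two neurons.

For $d=1$, the distance from $x$ to the left end of its slab is available in $\mathcal A$. Using the $N/a'$ grid thresholds of this distance in (7), we obtain every piecewise constant function on the grid of mesh $1/N$. This again gives error $C/N$. ∎
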